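# A Short Proof of the Limit Laws for the Largest Entries of Sample Covariance and Correlation Matrices

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the almost sure limit and the Gumbel limit for the largest off-diagonal entries of sample covariance and correlation matrices. The data come from one infinite array of independent standardized variables with uniformly bounded moments of some order greater than 12. The variables need not be identically distributed, and the dimension is of the same order as the sample size. This covers the four theorems of Ding (2021), once a sign in their centering constant is corrected. The whole argument rests on one Lindeberg comparison, which is proved here from Taylor's formula.

## 1. Introduction

The largest sample correlation is a standard statistic for testing whether the coordinates of a high-dimensional population are independent. Jiang [1] found its almost sure limit and its limiting distribution for i.i.d. entries with $30+\tau$ moments, when the dimension $p$ is proportional to the sample size $n$. The moment condition was later lowered to essentially six moments [2–4]. Ding [5] stated both limits under $30+\tau$ moments, for covariances and for correlations, allowing the coordinates to have different distributions.

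The arguments in [1, 5] count large entries. They combine the Chen–Stein method, a moderate deviation theorem or an Edgeworth expansion, a joint tail estimate for two overlapping entries, and Ottaviani's inequality. Heiny, Mikosch and Yslas [6] obtain the Gumbel law, also for coordinates with different distributions, from point process convergence and precise large deviations. The shortest arguments we know, and the closest to ours, are those of Jiang and Pham [7] and Heiny, Jiang, Pham and Qi [8] for certain Gaussian and sub-Gaussian populations. They concern limits in distribution, and they pass to a Gaussian maximum by quoting a high-dimensional central limit theorem. The difficulty then lies in that theorem, which needs a refined smoothing argument and a Gaussian anti-concentration inequality.

We show that a crude Gaussian comparison suffices, and that it also gives the almost sure limit. It is used twice. The products of two distinct coordinates are orthonormal, so their sums are compared with *independent* normal variables, whose maximum has an explicit law. With time as an additional index, the same comparison gives a maximal inequality, which controls the gaps of a subsequence, the sample means and the sample variances at once. No Poisson approximation, moderate deviation theorem, joint tail estimate, truncation or anti-concentration inequality is needed, and no result from the references is used in the proof.

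The comparison method is not new. Lemma 1 is a rough version of Theorem 3.1 of Chernozhukov, Chetverikov and Kato [9]. Lindeberg replacement with an exponentially smoothed maximum appears in Chatterjee [10], who also applies it to the running maximum of a random walk. Test functions of product form are used in [11], among other places. Passing to a subsequence and reducing to uncentered sums follow [1]. Our contribution is to derive all four theorems from this one elementary estimate.

Section 2 states the theorems. Section 3 proves three lemmas and deduces the theorems from them.

## 2. Main Results

Let $(x_{ik})_{i,k\ge1}$ be an array of real random variables. The data matrix is its $p\times n$ corner, where $p=p(n)\ge2$ and the columns are the observations. Put

$$
\bar x_i=\frac1n\sum_{k=1}^n x_{ik},\qquad
\omega_{ij}=\frac1n\sum_{k=1}^n(x_{ik}-\bar x_i)(x_{jk}-\bar x_j),\qquad
\hat\rho_{ij}=\frac{\omega_{ij}}{\sqrt{\omega_{ii}\omega_{jj}}},
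\tag{1}
$$

with $\hat\rho_{ij}=0$ if the denominator vanishes. Define

$$
T_n=\max_{1\le i<j\le p}|\omega_{ij}|,\qquad
L_n=\max_{1\le i<j\le p}|\hat\rho_{ij}|,\qquad
a_n=4\log p-\log\log p .
\tag{2}
$$

Our assumptions are the following.

- (i) There is an integer $B$ such that $n/B\le p\le Bn$ for all $n$.
- (ii) The variables $x_{ik}$ are independent.
- (iii) Each $x_{ik}$ has mean $0$ and variance $1$, and $\sup_{i,k}E|x_{ik}|^{12+\tau}<\infty$ for some $\tau>0$.

**Theorem 1.** If (i)–(iii) hold, then $\sqrt{n/\log n}\;T_n\to2$ almost surely.

**Theorem 2.** If (i)–(iii) hold, then for every real $t$,

$$
P(nT_n^2-a_n\le t)\longrightarrow\exp\Big\{-\frac{e^{-t/2}}{\sqrt{8\pi}}\Big\}.
\tag{3}
$$

**Theorem 3.** If (i)–(iii) hold, then $\sqrt{n/\log n}\;L_n\to2$ almost surely.

**Theorem 4.** If (i)–(iii) hold, then (3) holds with $L_n$ in place of $T_n$.

*Remark 1.* The centering is printed in [5] as $4\log p+\log\log p$. This is a sign error: by Theorems 2 and 4, the probabilities with that centering tend to $1$ for every $t$. The sign in (2) agrees with [1, 6].

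*Remark 2.* The hypotheses of [5] require $p/n\to y\in(0,\infty)$ and $30+\tau$ moments, so they imply ours. The use of a single array for all $n$ is explicit in [1] and implicit in equation (26) of [5]. Theorems 2 and 4 do not need it, as noted at the end of the proof. We do not reach the sixth-moment conditions of [2–4, 6].

## 3. Proof of Main Results

Write $\|v\|=\max_a|v_a|$, and let $I(\cdot)$ denote an indicator. Put $\kappa=6/(12+\tau)<1/2$ and fix $\gamma\in(0,1/2-\kappa)$. Constants $C$ may change from line to line.

**Lemma 1.** Let $n\ge3$, and let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^N$. Suppose that $N\le Kn^3$, that all their coordinates have variance at most $K$, and that $E\|\xi_k\|^3\le Kn^\kappa$ for each $k$. Let $G$ be a centered Gaussian vector with the same covariance as $U=n^{-1/2}\sum_k\xi_k$, and put $\delta=1/\log n$. Then, for every real $u$,

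$$
P(\|G\|\le u-2\delta)-Cn^{-\gamma}\le P(\|U\|\le u)\le P(\|G\|\le u+2\delta)+Cn^{-\gamma},
\tag{4}
$$

where $C$ depends only on $K,\kappa,\gamma$.

*Proof.* Fix a real $w$, put $\beta=4(\log n)^2$, and define

$$
Z(v)=\sum_{a=1}^N\big(e^{\beta(v_a-w)}+e^{\beta(-v_a-w)}\big),\qquad F(v)=e^{-Z(v)} .
$$

If $\|v\|\le w-\delta$, then $Z(v)\le2Nn^{-4}\le 2K/n$. If $\|v\|>w+\delta$, then $Z(v)\ge n^4$. Since $0\le F\le1$ and $1-Z\le F\le1/Z$,

$$
I(\|v\|\le w-\delta)-\frac Cn\le F(v)\le I(\|v\|\le w+\delta)+\frac Cn .
\tag{5}
$$

For $v,h\in\mathbb R^N$, the function $z(t)=Z(v+th)$ is a sum of positive exponentials with rates $\pm\beta h_a$. Hence $|z^{(j)}|\le(\beta\|h\|)^jz$, and

$$
\big|(e^{-z})'''\big|=\big|-z'''+3z'z''-(z')^3\big|e^{-z}
\le\beta^3\|h\|^3(z+3z^2+z^3)e^{-z}\le6\beta^3\|h\|^3 ,
$$

where the last step uses the power series of $e^z$. The first two derivatives of $F$ are bounded for the same reason. Taylor's formula gives

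$$
\big|F(v+h)-F(v)-\nabla F(v)^Th-\tfrac12h^T\nabla^2F(v)h\big|\le\beta^3\|h\|^3 .
\tag{6}
$$

Take independent centered Gaussian vectors $\zeta_k$, independent of the $\xi$'s, with $\operatorname{Cov}\zeta_k=\operatorname{Cov}\xi_k$. We may assume $G=n^{-1/2}\sum_k\zeta_k$. By Jensen's inequality,

$$
E\|\zeta_k\|^3\le\Big(\sum_{a=1}^NE|\zeta_{ka}|^{9/\kappa}\Big)^{\kappa/3}\le CN^{\kappa/3}\le Cn^\kappa .
$$

With $V_k=n^{-1/2}\big(\sum_{l<k}\xi_l+\sum_{l>k}\zeta_l\big)$, we have the telescoping sum

$$
EF(U)-EF(G)=\sum_{k=1}^nE\big[F(V_k+\xi_k/\sqrt n)-F(V_k+\zeta_k/\sqrt n)\big].
$$

Expand both terms at $V_k$ using (6). The vectors $\xi_k$ and $\zeta_k$ are independent of $V_k$ and have the same first two moments, so only the remainders survive. Thus

$$
|EF(U)-EF(G)|\le C\beta^3n^{\kappa-1/2}\le Cn^{-\gamma}.
$$

Combining this with (5), for $w=u-\delta$ and for $w=u+\delta$, gives (4). $\square$

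To treat means, variances and covariances together, add a row $x_{0k}=1$. For $0\le i\le j$, put

$$
\eta_{ijk}=x_{ik}x_{jk}-I(i=j),\qquad S_{ij}(n)=\sum_{k=1}^n\eta_{ijk}.
$$

Each $\eta_{ijk}$ is centered, with variance at most $\sigma^2:=\sup_{i,k}Ex_{ik}^4\ge1$. For $q\ge1$, Jensen's inequality and (iii) give

$$
E\max_{0\le i\le j\le q}|\eta_{ijk}|^3\le8E\max_{0\le i\le q}x_{ik}^6
\le8\Big(\sum_{i=0}^qE|x_{ik}|^{12+\tau}\Big)^{\kappa}\le Cq^\kappa .
\tag{7}
$$

We apply Lemma 1 to each of the two maxima

$$
M(n,q)=\max_{1\le i<j\le q}|S_{ij}(n)|,\qquad
D(m,n,q)=\max_{0\le i\le j\le q}\;\max_{1\le l\le n}|S_{ij}(m+l)-S_{ij}(m)| .
$$

**Lemma 2.** Assume (ii) and (iii). Let $q=q(n)$ be integers with $q/n$ bounded away from $0$ and $\infty$, and let $u_n\to\infty$ with $u_n=O(\sqrt{\log n})$. Then

$$
P\big(M(n,q)\le\sqrt n\,u_n\big)=e^{-(1+o(1))\lambda_n}+O(n^{-\gamma}),
\qquad \lambda_n=\frac{q^2e^{-u_n^2/2}}{\sqrt{2\pi}\,u_n}.
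\tag{8}
$$

*Proof.* By (7), Lemma 1 applies to $\xi_k=(x_{ik}x_{jk})_{1\le i<j\le q}$, with $N=q(q-1)/2$ and $\|U\|=M(n,q)/\sqrt n$. Each coordinate of $\xi_k$ has variance $1$. Distinct coordinates are uncorrelated, because some $x_{ik}$ occurs exactly once in their product. So $G$ has independent standard normal coordinates, and

$$
P(\|G\|\le u_n\pm2\delta)=\big(1-2\bar\Phi(u_n\pm2\delta)\big)^N
$$

for large $n$, where $\bar\Phi(u)\sim e^{-u^2/2}/(\sqrt{2\pi}\,u)$ is the normal tail. Since $u_n\delta\to0$, we have $2N\bar\Phi(u_n\pm2\delta)\sim\lambda_n$. Since $\log(1-x)\sim-x$ as $x\to0$, both Gaussian probabilities have the form $e^{-(1+o(1))\lambda_n}$. Now (4) gives (8). $\square$

**Lemma 3.** Assume (ii) and (iii). For each $A>0$ there is a constant $C_A$ such that, for all integers $m\ge0$, $n\ge3$ and $1\le q\le An$,

$$
P\big(D(m,n,q)>5\sigma\sqrt{n\log n}\big)\le C_An^{-\gamma}.
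\tag{9}
$$

*Proof.* By (7), Lemma 1 applies to

$$
\xi_k=\big(\eta_{i,j,m+k}\,I(k\le l)\big)_{0\le i\le j\le q,\;1\le l\le n},
$$

with $N\le(q+1)^2n$ and $\|U\|=D(m,n,q)/\sqrt n$. Take $u=5\sigma\sqrt{\log n}$, so that $u-2\delta\ge3\sigma\sqrt{\log n}$. Each coordinate of $G$ has variance at most $\sigma^2$, so a union bound gives $P(\|G\|>u-2\delta)\le2Nn^{-9/2}=O(n^{-3/2})$. The left inequality in (4) yields (9). $\square$

We first prove the two limit laws for $W_n=M(n,p)/\sqrt n$.

**Proposition 1.** If (i)–(iii) hold, then $W_n/\sqrt{\log n}\to2$ almost surely.

**Proposition 2.** If (i)–(iii) hold, then (3) holds with $W_n^2$ in place of $nT_n^2$.

*Proof of Proposition 1.* Write $b(n)=\sqrt{n\log n}$. For $u_n=c\sqrt{\log n}$ in Lemma 2, we have $\lambda_n=n^{2-c^2/2+o(1)}$. Take $c=2\pm\varepsilon$ with $0<\varepsilon<1$. For every sequence $q$ allowed in that lemma, we get

$$
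P\big(|M(n,q)/b(n)-2|>\varepsilon\big)=O(n^{-\alpha})\quad\text{for some }\alpha=\alpha(\varepsilon)>0 .
\tag{10}
$$

Fix $\theta\in(0,1)$, and let $m_r=\lceil(1+\theta)^r\rceil$ and $\ell_r=m_{r+1}-m_r\sim\theta m_r$. Put

$$
M_r^-=M(m_r,\lceil m_r/B\rceil),\qquad M_r^+=M(m_r,2Bm_r),\qquad D_r=D(m_r,\ell_r,2Bm_r).
$$

For large $r$ and $m_r\le n\le m_{r+1}$, assumption (i) gives $\lceil m_r/B\rceil\le p(n)\le2Bm_r$. Therefore

$$
M_r^--D_r\le M(n,p)\le M_r^++D_r .
\tag{11}
$$

Both $m_r$ and $\ell_r$ grow geometrically, and $2Bm_r=O(\ell_r)$. By (10), (9) and the Borel–Cantelli lemma, almost surely

$$
\frac{M_r^\pm}{b(m_r)}\to2,\qquad
\limsup_{r\to\infty}\frac{D_r}{b(m_r)}\le5\sigma\lim_{r\to\infty}\frac{b(\ell_r)}{b(m_r)}=5\sigma\sqrt\theta .
$$

In (11) we have $b(m_r)\le b(n)\le b(m_{r+1})\sim\sqrt{1+\theta}\,b(m_r)$. Hence, almost surely,

$$
\frac{2-5\sigma\sqrt\theta}{\sqrt{1+\theta}}
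\le\liminf_{n\to\infty}\frac{M(n,p)}{b(n)}
\le\limsup_{n\to\infty}\frac{M(n,p)}{b(n)}\le2+5\sigma\sqrt\theta .
$$

Let $\theta\to0$ along a sequence. $\square$

*Proof of Proposition 2.* In Lemma 2 take $q=p$ and $u_n=\sqrt{a_n+t}\sim2\sqrt{\log p}$. Then

$$
\lambda_n=\frac{\sqrt{\log p}\;e^{-t/2}}{\sqrt{2\pi}\,u_n}\longrightarrow\frac{e^{-t/2}}{\sqrt{8\pi}} . \qquad\square
$$

*Proof of Theorems 1 and 2.* Put $\Delta_n=D(0,n,p)/n$. By (9) and the Borel–Cantelli lemma, almost surely $D(0,2^r,B2^r)\le5\sigma\, b(2^r)$ for all large $r$. Since $D$ is nondecreasing in its last two arguments,

$$
\Delta_n=O\big(\sqrt{(\log n)/n}\big)\quad\text{a.s.}
\tag{12}
$$

For $1\le i\le j\le p$,

$$
\omega_{ij}=I(i=j)+\frac{S_{ij}(n)}n-\frac{S_{0i}(n)}n\cdot\frac{S_{0j}(n)}n .
\tag{13}
$$

Thus $|\sqrt n\,T_n-W_n|\le\sqrt n\,\Delta_n^2$. Also $W_n\le\sqrt n\,\Delta_n$, so (12) gives, almost surely,

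$$
\sqrt n\,T_n-W_n=O(\sqrt n\,\Delta_n^2)\to0,\qquad nT_n^2-W_n^2=O(n\Delta_n^3)\to0 .
\tag{14}
$$

Theorem 1 follows from Proposition 1, and Theorem 2 follows from Proposition 2 and Slutsky's lemma. $\square$

*Proof of Theorems 3 and 4.* By (13), both $T_n$ and $\max_{1\le i\le p}|\omega_{ii}-1|$ are at most $\Delta_n+\Delta_n^2$. Hence, almost surely, all $\omega_{ii}$ are positive for large $n$, and

$$
L_n=T_n\big(1+O(\Delta_n)\big)=T_n+O(\Delta_n^2).
$$

So (14) holds with $L_n$ in place of $T_n$, and the two propositions apply as before. $\square$

*Remark 3.* Theorems 2 and 4 remain true when the array changes with $n$, provided the moment bound in (iii) is uniform in $n$. Indeed, Lemmas 2 and 3 use one value of $n$ at a time, with constants controlled by that bound. Inequality (9) with $m=0$ then gives (12) in probability, which is all that Slutsky's lemma requires.
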